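# Self-concordant barriers for weighted central paths in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted central paths in semidefinite programming are defined by a symmetrized centrality equation, and for general weights no barrier problem has been known to produce them. In this paper we construct, for every positive definite weight $W$, an explicit weighted logarithmic barrier in the primal and dual variables whose central path is the weighted path of the AHO symmetrization. Suitably scaled, it is self-concordant with parameter $2\operatorname{tr}W/\lambda_{\min}(W)$, as in linear programming. No self-concordant barrier that generates these paths for all strictly feasible data has a smaller parameter. For the square root and Cholesky symmetrizations we determine exactly which weights admit a self-concordant barrier. They include every $W$ with $\|W-tI\|<t/\sqrt2$ for some $t>0$, but not every positive definite $W$. A barrier that separates the primal and dual variables can exist only for scalar weights or, in the Cholesky case, diagonal weights.

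**Key words:** Semidefinite programming, weighted central path, self-concordant barrier, matrix geometric mean.

**AMS subject classification:** 90C51, 90C22

## 1 Introduction

Throughout, $n\ge2$ and $S^n$ is the space of real symmetric matrices of order $n$. We write $X\succeq0$ if $X\in S^n$ is positive semidefinite, and $X\succ0$ or $X\in S^n_{++}$ if it is positive definite. We put $\Omega=S^n_{++}\times S^n_{++}$. The inner product of matrices is $X\bullet Y=\operatorname{tr}(X^TY)$, its norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the spectral norm.

For data $A^1,\dots,A^m,C\in S^n$ and $b\in R^m$, the primal and dual problems of semidefinite programming (SDP) are

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A^i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{P}$$

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA^i+S=C,\quad S\succeq0. \tag{D}$$

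A weight $W\succ0$ and perturbations $\Delta b$, $\Delta C$ determine, for each $\mu>0$, the system

$$A^i\bullet X=b_i+\mu\Delta b_i\ \ (i=1,\dots,m),\qquad X\succ0, \tag{1}$$

$$\sum_{i=1}^m y_iA^i+S=C+\mu\Delta C,\qquad S\succ0, \tag{2}$$

$$\Phi_j(X,S)=\mu W. \tag{3}$$

The map $\Phi_j$ is one of

$$\Phi_1(X,S)=(XS+SX)/2,\qquad \Phi_2(X,S)=X^{1/2}SX^{1/2},\qquad \Phi_3(X,S)=L_X^TSL_X,$$

where $L_X$ is the lower Cholesky factor of $X$. The resulting curves are called the AHO, square root and Cholesky paths.

In linear programming, the equations $x_is_i=\mu w_i$ characterize the feasible minimizer of $x^Ts-\mu\sum_i w_i\log(x_is_i)$. This one fact gives the existence and uniqueness of weighted centers, identifies the limit of each path as a weighted analytic center, and bounds the work needed to pass from one weight to another [13].

In SDP the theory has been built without such a function. Trnovská and Halická [28] remark that no barrier problem appears to lie behind (1)–(3). Existence of the paths was obtained from the theory of local homeomorphisms by Monteiro and Pang [18] and Monteiro and Zanjácomo [20], and by continuation in [24, 27]. For $j=1$ all weights are allowed. For $j=2,3$, the weights considered in [28] are those in

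$$\mathcal M_{1/\sqrt2}=\{W\succ0:\ \|W-tI\|<t/\sqrt2\ \text{ for some } t>0\},$$

together with the diagonal weights when $j=3$. The limiting behavior has also been derived directly from the equations, under strict complementarity in [15, 16, 24, 28] and recently without it in [17].

Other authors have changed the notion of a weighted center. Sturm and Zhang [26] use no barrier. Brinkhuis, Luo and Zhang [4] use a primal barrier built from the matrix logarithm, which leads to a different centrality equation. Chua [5, 6] uses barriers built from principal minors, and his centers agree with those of $\Phi_3$ for diagonal weights. The weights in the matrix Lee–Sidford barrier [25] depend on the constraints and on the current point, and serve to lower the barrier parameter.

In this paper we show that the missing barrier problems exist, provided that the barrier may couple $X$ and $S$. Our main object is

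$$F_W(X,S)=\max_{U\succ0}\ \{\,2\,W\bullet\log U-\operatorname{tr}(UXUS)\,\},\qquad (X,S)\in\Omega. \tag{4}$$

Up to additive constants, it equals $-\log\det X-\log\det S$ when $W=I$, and $-\sum_iw_i\log(x_is_i)$ when $X,S,W$ are diagonal. We prove that for every $W\succ0$ the point of the AHO path is the unique minimizer of $X\bullet S+\mu F_W(X,S)$ subject to (1) and (2), whenever these constraints can be satisfied. Moreover, $F_W/\lambda_{\min}(W)$ is a self-concordant barrier, and its parameter $2\operatorname{tr}W/\lambda_{\min}(W)$ is the least possible for a barrier that does not depend on the data (Theorem 3.1). Two consequences follow. The number of damped Newton steps between two AHO centers is bounded in terms of the quantum relative entropy of their weights. Under strict complementarity, the limit of a feasible AHO path has a variational description.

For the square root and Cholesky paths we give a necessary and sufficient condition on $W$ for a self-concordant barrier to exist (Theorem 4.1). All weights considered in [28] satisfy it. Here we obtain no explicit bound on the parameter.

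The representation of a monotone relation by a convex function on the product space, or by a skew-symmetric saddle function, is due to Fitzpatrick [9] and Krauss [14]; see [11] for self-dual representations. These general constructions do not provide self-concordance. We take as saddle function the weighted logarithm of a matrix geometric mean, and prove that it is self-concordant in the convex-concave sense of Nemirovski [21]. The function (4) is its partial Legendre transform. This is carried out in Section 3. Section 4 treats $j=2,3$ by convex extension and smoothing, and Section 5 shows that the coupling of $X$ and $S$ cannot be avoided.

## 2 Preliminaries

Let $\mathcal F_\mu$ be the set of pairs $(X,S)$ that satisfy (1) and (2) for some $y$. Two conditions are imposed on the data and on the value of $\mu$ under consideration.

**Assumption 2.1** *The map $y\mapsto\sum_iy_iA^i$ is injective.*

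**Assumption 2.2** *The set $\mathcal F_\mu$ is nonempty.*

By the first, $y$ is determined by $S$, and we omit it. If $\mathcal L$ is the span of the $A^i$, then $\mathcal F_\mu$ is relatively open in a translate of $\mathcal L^\perp\times\mathcal L$. Hence any two of its points satisfy

$$X\bullet S=X\bullet S^0+X^0\bullet S-X^0\bullet S^0. \tag{5}$$

Thus $X\bullet S$ is affine on $\mathcal F_\mu$ and has bounded sublevel sets there.

For $z=(X,S)\in\Omega$ and $d=(H,K)\in S^n\times S^n$ we use the local norms

$$\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F,\qquad \|d\|_z^2=\|H\|_X^2+\|K\|_S^2.$$

They are invariant under congruences. With pairs ordered componentwise, $\|z'-z\|_z\le s<1$ implies

$$(1-s)z\preceq z'\preceq(1+s)z,\qquad \frac{\|d\|_z}{1+s}\le\|d\|_{z'}\le\frac{\|d\|_z}{1-s}. \tag{6}$$

We write $D^kF(z)[d]$ for the $k$th derivative of $F(z+td)$ at $t=0$. A convex $C^3$ function $F$ on $\Omega$ is a *self-concordant barrier with parameter $\vartheta$* if it tends to $+\infty$ at every boundary point and

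$$|D^3F(z)[d]|\le2\,(D^2F(z)[d])^{3/2},\qquad (DF(z)[d])^2\le\vartheta\,D^2F(z)[d].$$

The second inequality holds automatically if $F(tz)=F(z)-\vartheta\log t$ for $t>0$. The next statement collects standard facts; see [23, Chapter 2] and [22, Sections 4.1 and 4.2].

**Proposition 2.1** *Let $F$ be a self-concordant barrier with parameter $\vartheta$, and let $z\in\Omega$.*

*(a) If $D^2F(z)[d]<1$, then $z\pm d\in\Omega$.*

*(b) We have $-DF(z)[z]\le\vartheta$, and $(D^2F(z)[d])^{1/2}\le-DF(z)[d]$ for $d\succeq0$.*

*(c) Let $f$ be the sum of $F$ and an affine function, restricted to $\mathcal F_\mu$, and let $\lambda$ be its Newton decrement at a point. The damped Newton step, of length $1/(1+\lambda)$, stays in $\mathcal F_\mu$, decreases $f$ by at least $\lambda-\log(1+\lambda)$, and gives a new decrement of at most $2\lambda^2$. If $\lambda\le1/4$, then $f-\min f\le\lambda^2$ at that point.*

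**Definition 2.1** A differentiable convex function $F$ on $\Omega$ *generates the $(\Phi_j,W)$-paths* if there is a constant $c>0$ with the following property. For all data and all $\mu>0$ satisfying Assumptions 2.1 and 2.2, the system (1)–(3) has exactly one solution, and this solution is the unique minimizer of $X\bullet S+c\mu F(X,S)$ on $\mathcal F_\mu$.

For $X\succ0$, let $G_j(X)\succ0$ be the unique solution $S$ of $\Phi_j(X,S)=W$. For $j=1$ this is a Lyapunov equation.

**Lemma 2.1** *If $F$ generates the $(\Phi_j,W)$-paths, then*

$$c\,\nabla F(X,G_j(X))=-(G_j(X),X)\qquad\text{for all } X\succ0. \tag{7}$$

*If $F$ is also a self-concordant barrier with parameter $\vartheta$, then $\vartheta\ge2\operatorname{tr}W/\lambda_{\min}(W)$.*

*Proof.* Put $S=G_j(X)$. Take $m=1$, any $A^1\ne0$, $b_1=A^1\bullet X$, $C=S$, zero perturbations and $\mu=1$. Then $(X,S)$ solves (1)–(3). By stationarity, $S+c\nabla_XF$ is a multiple of $A^1$, and $X+c\nabla_SF$ is orthogonal to $A^1$. Since $A^1$ is arbitrary, both matrices vanish.

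At $z=(I,W)$, equation (7) gives $c\nabla F(z)=-(W,I)$. Proposition 2.1(b) yields $\vartheta\ge2\operatorname{tr}W/c$. Let $u$ be a unit eigenvector for $\lambda_{\min}(W)$, and put $d=(uu^T,0)$. As $z-d\notin\Omega$, parts (a) and (b) give

$$1\le(D^2F(z)[d])^{1/2}\le\lambda_{\min}(W)/c.$$

The two inequalities prove the bound. ■

## 3 AHO paths: a weighted logarithmic barrier

### 3.1 Introduction of a convex-concave function

For $X,Y\succ0$, the equation $UXU=Y$ has the unique positive definite solution

$$U(X,Y)=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2},$$

the geometric mean of $X^{-1}$ and $Y$. For $W\succeq0$ define the analytic function

$$h_W(X,Y)=2\,W\bullet\log U(X,Y).$$

It is linear in $W$. Since $U(Y,X)=U(X,Y)^{-1}$, we have

$$h_W(Y,X)=-h_W(X,Y). \tag{8}$$

For a direction $d=(H,K)$ at $z=(X,Y)$ put

$$q_W(d)=D^2_Xh_W(z)[H]-D^2_Yh_W(z)[K].$$

The convexity statements in the next lemma also follow from the concavity of the geometric mean [2]. The essential assertion is the bound on the full third derivative, mixed terms included. The reduction to resolvents is as in [7, 8], and the differential equation in the proof is a continuous version of the ladder network description of the geometric mean [1].

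**Lemma 3.1** *Let $W\succeq0$. Then $h_W$ is convex in $X$ and concave in $Y$, and*

$$|D^3h_W(z)[d]|\le3\,\|d\|_z\,q_W(d).$$

*Proof.* Write $W$ as a sum of matrices $vv^T$, and use

$$\log U=\int_0^\infty\big((1+\tau)^{-1}I-(U+\tau I)^{-1}\big)\,d\tau .$$

The integrand and its derivatives in $(X,Y)$ are $\mathcal O((1+\tau)^{-2})$, locally uniformly, so we may differentiate under the integral. All three assertions are preserved by sums and integrals. It therefore suffices to prove them for

$$f(X,Y)=-v^T(U+\tau I)^{-1}v,\qquad U=U(X,Y),\quad \tau>0.$$

For $s\ge0$ put $e(s)=\exp(-sXU)(U+\tau I)^{-1}v$ and $g(s)=Ue(s)$. Then

$$e'=-Xg,\qquad g'=-Ye,\qquad g(0)+\tau e(0)=v,\qquad f=-v^Te(0).$$

The eigenvalues of $XU$ are positive. Hence $\xi=(e,g)$ and its derivatives in $s,X,Y$ decay exponentially in $s$, locally uniformly in $(X,Y)$.

Consider pairs $\zeta=(\varphi,\psi)$ of smooth functions $[0,\infty)\to R^n$ that decay exponentially together with their derivatives. On such pairs define the symmetric bilinear forms

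$$\begin{aligned}
\mathcal B(\zeta_1,\zeta_2)&=\tau\varphi_1(0)^T\varphi_2(0)+\int_0^\infty\big(\varphi_1^TY\varphi_2-\psi_1^TX\psi_2-\psi_1^T\varphi_2'-\psi_2^T\varphi_1'\big)\,ds,\\
\mathcal P(\zeta_1,\zeta_2)&=\int_0^\infty\big(\varphi_1^TK\varphi_2-\psi_1^TH\psi_2\big)\,ds,\\
\langle\zeta_1,\zeta_2\rangle&=\tau\varphi_1(0)^T\varphi_2(0)+\int_0^\infty\big(\varphi_1^TY\varphi_2+\psi_1^TX\psi_2\big)\,ds.
\end{aligned}$$

The last is an inner product, and $|\mathcal P(\zeta,\zeta)|\le\|d\|_z\langle\zeta,\zeta\rangle$. In $\mathcal B(\xi,\zeta)$ the integrand reduces to $-(g^T\varphi)'$, so

$$\mathcal B(\xi,\zeta)=v^T\varphi(0)\qquad\text{for all }\zeta. \tag{9}$$

Now move along the line $z+td$, and denote derivatives in $t$ by dots. Since $\dot{\mathcal B}=\mathcal P$, differentiation of (9) gives

$$\mathcal B(\dot\xi,\zeta)=-\mathcal P(\xi,\zeta),\qquad \mathcal B(\ddot\xi,\zeta)=-2\mathcal P(\dot\xi,\zeta). \tag{10}$$

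Therefore $\dot f=-\mathcal B(\xi,\dot\xi)=\mathcal P(\xi,\xi)$. Also $\mathcal P(\xi,\ddot\xi)=-\mathcal B(\dot\xi,\ddot\xi)=2\mathcal P(\dot\xi,\dot\xi)$. Differentiating twice more, we obtain

$$D^2f(z)[d]=-2\mathcal B(\dot\xi,\dot\xi),\qquad D^3f(z)[d]=6\mathcal P(\dot\xi,\dot\xi). \tag{11}$$

At $t=0$ split $\dot\xi=\xi_H+\xi_K$ into the derivatives in the directions $(H,0)$ and $(0,K)$. With $\bar\zeta=(\varphi,-\psi)$, the definitions give

$$\mathcal B(\zeta_1,\bar\zeta_2)+\mathcal B(\zeta_2,\bar\zeta_1)=2\langle\zeta_1,\zeta_2\rangle .$$

By (10), $\mathcal B(\xi_H,\zeta)=\int g^TH\psi\,ds$ changes sign when $\zeta$ is replaced by $\bar\zeta$, whereas $\mathcal B(\xi_K,\zeta)=-\int e^TK\varphi\,ds$ does not change. Consequently

$$\langle\xi_H,\xi_H\rangle=-\mathcal B(\xi_H,\xi_H),\qquad \langle\xi_K,\xi_K\rangle=\mathcal B(\xi_K,\xi_K),\qquad \langle\xi_H,\xi_K\rangle=0.$$

From (11) we now get $D_X^2f[H]=2\langle\xi_H,\xi_H\rangle\ge0$ and $D_Y^2f[K]=-2\langle\xi_K,\xi_K\rangle\le0$. By the orthogonality of $\xi_H$ and $\xi_K$,

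$$|D^3f(z)[d]|\le6\|d\|_z\langle\dot\xi,\dot\xi\rangle=3\|d\|_z\big(D_X^2f[H]-D_Y^2f[K]\big).\qquad ■$$

**Lemma 3.2** *If $W\succeq I$, then $q_W(d)\ge\|d\|_z^2$ and $|D^3h_W(z)[d]|\le2\,q_W(d)^{3/2}$.*

*Proof.* Put $r=\|d\|_z$ and $q=q_{W-I}(d)\ge0$. Since $h_I=\log\det Y-\log\det X$, we have $q_I(d)=r^2$ and $|D^3h_I(z)[d]|\le2r^3$. Hence $q_W(d)=r^2+q$. Lemma 3.1, applied to $W-I$, and the convexity of $t^{3/2}$ give

$$|D^3h_W(z)[d]|\le2r^3+3rq\le2(r^2+q)^{3/2}.\qquad ■$$

### 3.2 Self-concordance of the barrier

The substitution $Y=UXU$ turns (4) into

$$F_W(X,S)=\max_{Y\succ0}\ \{h_W(X,Y)-Y\bullet S\}. \tag{12}$$

**Lemma 3.3** *Let $W\succ0$. The maximum in (4) is attained at a unique $U$, and $F_W$ is analytic. For $t>0$,*

$$F_W(tX,tS)=F_W(X,S)-2\operatorname{tr}W\log t,\qquad F_{tW}=tF_W+(t\log t)\operatorname{tr}W. \tag{13}$$

*With $Y=UXU$ and $T=USU$ we have*

$$\nabla F_W(X,S)=-(T,Y),\qquad F_W(X,S)+F_W(Y,T)=-X\bullet T-Y\bullet S. \tag{14}$$

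*Proof.* Let $u_i$ be the eigenvalues of $U$, and let $w_i\in[\lambda_{\min}(W),\|W\|]$ be the diagonal entries of $W$ in an orthonormal eigenbasis of $U$. The objective in (4) is at most

$$\sum_i\big(2w_i\log u_i-\lambda_{\min}(X)\lambda_{\min}(S)\,u_i^2\big).$$

This tends to $-\infty$ if some $u_i$ tends to $0$ or to $\infty$, so the maximum is attained. By Lemma 3.2, applied to $W/\lambda_{\min}(W)$, the objective in (12) has a negative definite Hessian in $Y$. The maximizer is thus the unique solution of $\nabla_Yh_W(X,Y)=S$, and it is analytic by the implicit function theorem.

Rescaling $U$ gives (13). Differentiating (4) at the maximizer gives the gradient in (14). Differentiating (12) instead shows that $T=-\nabla_Xh_W(X,Y)$. By (8), $T$ is then the gradient of $h_W(Y,\cdot)$ at $X$, so $X$ is the maximizer in (12) for the pair $(Y,T)$. Thus $F_W(Y,T)=h_W(Y,X)-X\bullet T$. Adding (12) and using (8) completes the proof. ■

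For $W=I$ the maximizer in (12) is $S^{-1}$, so $F_I=-\log\det X-\log\det S-n$. If $X,S,W$ are diagonal, then $U$ is diagonal too, by uniqueness and invariance under sign changes of the coordinates. In this case

$$F_W(X,S)=-\sum_iw_i\log(x_is_i)+\sum_i(w_i\log w_i-w_i).$$

**Proposition 3.1** *For every $W\succ0$, the function $F_W/\lambda_{\min}(W)$ is a self-concordant barrier with parameter $2\operatorname{tr}W/\lambda_{\min}(W)$, and its Hessian is positive definite.*

*Proof.* By (13) we may assume $\lambda_{\min}(W)=1$. Let $z=(X,S)$ and $d=(H,K)$. Let $Y(t)$ be the maximizer in (12) at $z+td$, with value $Y$ and derivative $\dot Y$ at $t=0$. Since $Y(t)$ is a critical point and differs from $Y+t\dot Y$ by $\mathcal O(t^2)$,

$$F_W(z+td)=h_W(X+tH,\,Y+t\dot Y)-(Y+t\dot Y)\bullet(S+tK)+\mathcal O(t^4).$$

Differentiating $\nabla_Yh_W(X+tH,Y(t))=S+tK$ and multiplying by $\dot Y$ gives

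$$\dot Y\bullet K=D_XD_Yh_W[H,\dot Y]+D_Y^2h_W[\dot Y].$$

The mixed terms therefore cancel in the second derivative, and

$$D^2F_W(z)[d]=q_W(H,\dot Y),\qquad D^3F_W(z)[d]=D^3h_W(X,Y)[(H,\dot Y)].$$

Lemma 3.2 gives convexity and the required bound on the third derivative. If $D^2F_W(z)[d]=0$, then $H=\dot Y=0$, and the differentiated stationarity equation gives $K=0$. The parameter is read off from (13).

Finally, let $(X,S)$ tend to a boundary point $(\bar X,\bar S)$, and let $u$ be a unit null vector of $\bar X$ or of $\bar S$. For $U=I+tuu^T$, $t>0$, we have $\operatorname{tr}(U\bar XU\bar S)=\bar X\bullet\bar S$. Hence

$$\liminf F_W(X,S)\ge2\,u^TWu\,\log(1+t)-\bar X\bullet\bar S.$$

As $t$ is arbitrary, $F_W$ tends to $+\infty$. ■

### 3.3 The AHO paths as central paths of the barrier

Define $\Psi_W(X,S)=X\bullet S+F_W(X,S)$.

**Lemma 3.4** *Let $W\succ0$. The gradient of $h_W(X,\cdot)$ at $X$ is $G_1(X)$. Moreover, $\Psi_W\ge0$ on $\Omega$, with equality exactly when $\Phi_1(X,S)=W$.*

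*Proof.* We have $U(X,X)=I$. Differentiating $UXU=X+tK$ at $t=0$ gives $\dot UX+X\dot U=K$. With $G=G_1(X)$, it follows that

$$D_Yh_W(X,X)[K]=2W\bullet\dot U=(XG+GX)\bullet\dot U=G\bullet K.$$

The choice $Y=X$ in (12) shows that $\Psi_W\ge0$. Equality means that $Y=X$ is the maximizer, that is, $S=G$. ■

**Theorem 3.1** *Let $W\succ0$ and $j=1$. Under Assumptions 2.1 and 2.2, the system (1)–(3) has exactly one solution, and it is the unique solution of the convex problem*

$$\text{minimize }\ X\bullet S+\mu F_W(X,S)\quad\text{subject to}\quad (X,S)\in\mathcal F_\mu .$$

*The least parameter of a self-concordant barrier that generates the $(\Phi_1,W)$-paths is $2\operatorname{tr}W/\lambda_{\min}(W)$, and it is attained by $F_W/\lambda_{\min}(W)$.*

*Proof.* By (13), the objective differs from $\Psi_{\mu W}$ by a constant. It is strictly convex on $\mathcal F_\mu$ by (5) and Proposition 3.1. Taking $U=I/2$ in (4) gives

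$$\Psi_{\mu W}(X,S)\ge\tfrac34X\bullet S-2\mu\operatorname{tr}W\log2 .$$

By (5) and the barrier property, the sublevel sets in $\mathcal F_\mu$ are compact. Hence there is a unique minimizer $(X,S)$.

Let $(Y,T)$ be the pair associated with $(X,S)$ in Lemma 3.3, for the weight $\mu W$. The gradient $(S-T,\,X-Y)$ of $\Psi_{\mu W}$ is orthogonal to $\mathcal L^\perp\times\mathcal L$. Thus $S-T\in\mathcal L$ and $X-Y\in\mathcal L^\perp$. By (14),

$$\Psi_{\mu W}(X,S)+\Psi_{\mu W}(Y,T)=(X-Y)\bullet(S-T)=0.$$

Both terms are nonnegative, so the minimum is zero. By Lemma 3.4, the minimizers are therefore exactly the solutions of (1)–(3). The last assertion follows from Proposition 3.1 and Lemma 2.1. ■

### 3.4 Long steps and limit points

By Theorem 3.1, the theory of self-concordant barriers applies to every AHO path. In particular, a weighted center can be computed from any strictly feasible pair, with no proximity requirement.

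**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold, put $W^1=\mu W$, and let $0<\varepsilon<1/2$. Apply the damped Newton method to $\Psi_{W^1}/\lambda_{\min}(W^1)$ on $\mathcal F_\mu$, starting at any $(X^0,S^0)\in\mathcal F_\mu$. This function falls to $\varepsilon$ or below within*

$$38\,\frac{\Psi_{W^1}(X^0,S^0)}{\lambda_{\min}(W^1)}+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

*steps. If $W^0=\Phi_1(X^0,S^0)$ is positive definite, then*

$$\Psi_{W^1}(X^0,S^0)\le2\operatorname{tr}\big(W^1(\log W^1-\log W^0)-W^1+W^0\big).$$

*Proof.* The minimum is zero. By Proposition 2.1(c), a step with $\lambda>1/4$ decreases the function by more than $1/38$. Once $\lambda\le1/4$, a further $k$ steps give $2\lambda\le2^{-2^k}$. This proves the count.

Expanding $\operatorname{tr}((U-I)X^0(U-I)S^0)\ge0$ gives $\operatorname{tr}(UX^0US^0)\ge2W^0\bullet U-\operatorname{tr}W^0$. Hence

$$\Psi_{W^1}(X^0,S^0)\le2\sup_{U\succ0}\{W^1\bullet\log U-W^0\bullet U+\operatorname{tr}W^0\}.$$

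This supremum is the variational expression for the measured relative entropy, and we bound it as in [3]. Put $M=\log W^0+\log U$. The Golden–Thompson inequality and the convexity of $\operatorname{tr}\exp$ give

$$W^0\bullet U\ge\operatorname{tr}e^M\ge\operatorname{tr}W^1+W^1\bullet(M-\log W^1).$$

Substitution yields the stated bound. ■

These are exact Newton steps. Each requires the maximizer in (12), which by Lemma 3.2 is itself the solution of a self-concordant problem.

Now suppose that (P) and (D) have a strictly complementary solution, that is, a feasible pair with $XS=0$ and $X+S\succ0$. Choose an orthonormal basis whose first vectors span the range of this $X$, and let $M_B$ denote the corresponding leading block of a matrix $M$. Primal optimal solutions vanish outside this block, and optimal dual slacks vanish outside the complementary diagonal block. Let $\mathcal P^\circ$ be the set of primal optimal solutions with $X_B\succ0$. The next statement puts the limit equations of [16] into variational form.

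**Corollary 3.2** *Let $\Delta b=0$ and $\Delta C=0$, let Assumptions 2.1 and 2.2 hold, and let a strictly complementary solution exist. The primal limit $X^*$ of the AHO path as $\mu\to0$ is the only point of $\mathcal P^\circ$ such that*

$$W_B\bullet\log U(X_B^*,Y_B)\le0\qquad\text{for all } Y\in\mathcal P^\circ .$$

*Proof.* Under these hypotheses the path extends analytically to $\mu=0$ [16, 24], and its value there is optimal. Its off-diagonal blocks are therefore $\mathcal O(\mu)$. Let $\dot S$ be the derivative of $S(\mu)$ at $0$. Dividing the leading block of (3) by $\mu$ and letting $\mu\to0$ gives $X_B^*\dot S_B+\dot S_BX_B^*=2W_B$. In particular $X_B^*\succ0$.

By Lemma 3.4, $\dot S_B$ is the gradient of $h_{W_B}(X_B^*,\cdot)$ at $X_B^*$. Since $\dot S\in\mathcal L$, we have $\dot S_B\bullet(Y_B-X_B^*)=0$ for $Y\in\mathcal P^\circ$. Strict concavity gives $h_{W_B}(X_B^*,Y_B)<0$ whenever $Y\ne X^*$. By (8), no other point has the stated property. ■

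For $W=I$ the condition reads $\det Y_B\le\det X_B^*$, which defines the usual analytic center.

## 4 Square root and Cholesky paths: existence of a barrier

In this section $j\in\{2,3\}$, and $R=R(X)$ stands for $X^{1/2}$ or $L_X$, respectively. Thus $RR^T=X$, $\Phi_j(X,S)=R^TSR$, and $G(X):=G_j(X)=R^{-T}WR^{-1}$.

Let $\mathcal T_2$ be the set of real $n\times n$ matrices with only real eigenvalues, and let $\mathcal T_3\subset\mathcal T_2$ be the set of lower triangular matrices. Both are closed cones. We will show that a self-concordant barrier exists exactly when

$$\operatorname{tr}\big(W\Lambda(\Lambda+\Lambda^T)\big)>0\qquad\text{for all nonzero }\Lambda\in\mathcal T_j. \tag{15}$$

All constants, including those in the $\mathcal O$-notation, depend only on $n$ and $W$.

### 4.1 Derivatives of the factors

For $\Lambda\in\mathcal T_2$ we have $\operatorname{tr}\Lambda^2\ge0$, and hence

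$$\|\Lambda+\Lambda^T\|_F^2\ge2\|\Lambda\|_F^2. \tag{16}$$

Let $R^{(k)}$ be the $k$th derivative of $R(X+tH)$ at $t=0$, and put $\Lambda_H=R^{-1}R^{(1)}$.

**Lemma 4.1** *We have $\Lambda_H+\Lambda_H^T=R^{-1}HR^{-T}$, and $\|R^{-1}R^{(k)}\|_F=\mathcal O(\|H\|_X^k)$ for $k=1,2,3$. As $X$ and $H$ vary, $\Lambda_H$ ranges over a dense subset of $\mathcal T_j$. Moreover, for $H,K\in S^n$,*

$$R^T\,DG(X)[H]\,R=-\Lambda_H^TW-W\Lambda_H,\qquad -K\bullet DG(X)[H]=2\operatorname{tr}\big(W\Lambda_H(\Lambda_K+\Lambda_K^T)\big). \tag{17}$$

*Proof.* Each matrix $M_k=R^{-1}R^{(k)}$ is lower triangular if $j=3$, and is a product of a positive definite and a symmetric matrix if $j=2$. So it lies in $\mathcal T_j$. Differentiating $RR^T=X+tH$ gives the first identity and

$$M_k+M_k^T=-\sum_{l=1}^{k-1}\binom kl M_lM_{k-l}^T\qquad(k\ge2).$$

The estimates follow from (16) by induction.

For $j=3$, every lower triangular matrix occurs as $\Lambda_H$. For $j=2$, every matrix $PEP^{-1}=(PP^T)(P^{-T}EP^{-1})$ with $P$ real and $E$ real diagonal occurs, and such matrices are dense in $\mathcal T_2$. Finally, (17) follows by differentiating $R^{-T}WR^{-1}$. ■

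Put $Q(H)=-H\bullet DG(X)[H]$ and $\omega=\operatorname{tr}W$. In Sections 4.2 and 4.3 we assume (15). By (17) and compactness of the unit sphere of $\mathcal T_j$, there is then a constant $\gamma>0$ such that

$$Q(H)\ge\gamma\|H\|_X^2\qquad\text{for all } X\succ0,\ H\in S^n. \tag{18}$$

Taking $H=X$, for which $\Lambda_X=I/2$, shows that $\omega\ge\gamma n$.

### 4.2 Construction near the weighted centers

Call a smooth function $f$ on $\Omega$ *regular* if $D^kf(z)[d]=\mathcal O(\|d\|_z^k)$ for $k=1,2,3$. By polarization, its mixed derivatives satisfy the corresponding bounds. Call $f$ *$\alpha$-convex at $z$* if $D^2f(z)[d]\ge\alpha\|d\|_z^2$ for all $d$. The function $F_I$ is regular, and $D^2F_I(z)[d]=\|d\|_z^2$.

For $z=(X,S)$ define

$$\nu(z)=\frac{X\bullet S}{\omega},\qquad \rho(z)=\Big\|\frac{\Phi_j(z)}{\nu(z)}-W\Big\|_F^2,$$

$$\phi_0=-\omega\log\nu+(1+1/\gamma)\rho,\qquad \phi_1=\phi_0+\rho .$$

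We have $\|\Phi_j\|_F\le\omega\nu$ and $\|R^TKR\|_F\le\omega\nu\|K\|_S$. Hence Lemma 4.1 gives $D^k\Phi_j(z)[d]=\mathcal O(\nu\|d\|_z^k)$ for $k\le3$. Since $\omega\nu=\operatorname{tr}\Phi_j$, the functions $\phi_0$ and $\phi_1$ are regular.

Put $\Gamma_\delta=\{z\in\Omega:\rho(z)\le\delta^2\}$. Then $\Gamma_0$ consists of the points $(X,\nu G(X))$ with $\nu>0$, and

$$\nabla\phi_0(z)=\nabla\phi_1(z)=-(S,X)/\nu\qquad\text{on }\Gamma_0. \tag{19}$$

With $z\in\Gamma_\delta$ we associate $\hat z=(X,\nu(z)G(X))\in\Gamma_0$. Congruence by $R^T$ shows that

$$\|z-\hat z\|_{\hat z}\le\delta/\lambda_{\min}(W). \tag{20}$$

Multiplying $S$ by a positive number preserves $\rho$ and the local norms, and changes $\phi_0,\phi_1,F_I$ only by constants. We use this below to normalize $\nu$ at one point.

**Lemma 4.2** *There are $\alpha>0$ and $\eta\in(0,1/4)$ such that $\phi_0$ and $\phi_1$ are $\alpha$-convex on every ball $\{z':\|z'-z\|_z\le2\eta\}$ with $z\in\Gamma_0$.*

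*Proof.* Let $z\in\Gamma_0$ with $\nu(z)=1$, and let $d=(H,K)$. Write

$$K=DG(X)[H]+tS+R^{-T}NR^{-1},\qquad \operatorname{tr}N=0.$$

Then $D\Phi_j[d]=tW+N$ and $D\nu[d]=t$, so $D^2\rho[d]=2\|N\|_F^2$. By (17), $Q(H-tX)=Q(H)-2tH\bullet S+\omega t^2$. Using (18), we obtain

$$\begin{aligned}
D^2\phi_0(z)[d]&=-2H\bullet K+\omega t^2+2(1+1/\gamma)\|N\|_F^2\\
&=Q(H)+Q(H-tX)-2(R^{-1}HR^{-T})\bullet N+2(1+1/\gamma)\|N\|_F^2\\
&\ge\tfrac\gamma2\|H\|_X^2+\gamma\|H-tX\|_X^2+2\|N\|_F^2 .
\end{aligned}$$

Now $|t|\le\|H\|_X+\|H-tX\|_X$, and (17) gives $\|d\|_z=\mathcal O(\|H\|_X+|t|+\|N\|_F)$. Hence $\phi_0$ is $2\alpha$-convex on $\Gamma_0$ for some $\alpha>0$, and so is $\phi_1$. The bound on third derivatives and (6) give the assertion for a sufficiently small $\eta$. ■

For a differentiable function $f$ write $B_f(z,z_0)=f(z)-f(z_0)-Df(z_0)[z-z_0]$.

**Lemma 4.3** *For all sufficiently small $\delta,\epsilon>0$ we have $B_{\phi_1}\ge\epsilon B_{F_I}$ on $\Gamma_\delta\times\Gamma_\delta$.*

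*Proof.* Let $z=(X,S)$ and $z_0=(X_0,S_0)$ lie in $\Gamma_\delta$, where $\delta\le\lambda_{\min}(W)/2$. Normalize $\nu(z_0)=1$ and write $\nu=\nu(z)$. Let $t_1,\dots,t_{2n}$ be the eigenvalues of $X_0^{-1}X$ and of $\nu X_0X^{-1}$. Their product is $\nu^n$. Put

$$\sigma=\sum_it_i,\qquad \beta=\sum_i(t_i-\log t_i-1)=\sigma-n\log\nu-2n .$$

Then $\sigma\le2\beta+4n$ and $-n\log\nu\le\beta+2n$. The matrices $S$ and $\nu G(X)$ lie between constant multiples of $\nu X^{-1}$, and similarly at $z_0$. Therefore

$$\|z\|_{\hat z_0}+\|\hat z\|_{\hat z_0}+B_{F_I}(z,z_0)=\mathcal O(1+\beta). \tag{21}$$

We first estimate $B_{\phi_1}(\hat z,\hat z_0)$. Integrate (18) along the segment from $X_0$ to $X_1=X/\sqrt\nu$. This gives

$$-(X_1-X_0)\bullet(G(X_1)-G(X_0))\ge-\gamma\,(X_1-X_0)\bullet(X_1^{-1}-X_0^{-1}).$$

Since $X\bullet G(X)=\omega$ and $G$ is homogeneous of degree $-1$, multiplication by $\sqrt\nu$ yields

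$$G(X_0)\bullet X+\nu X_0\bullet G(X)\ge\gamma\sigma+2\sqrt\nu\,(\omega-\gamma n).$$

By (19),

$$\begin{aligned}
B_{\phi_1}(\hat z,\hat z_0)&=-\omega\log\nu+G(X_0)\bullet X+\nu X_0\bullet G(X)-2\omega\\
&\ge\gamma\beta+(\omega-\gamma n)(2\sqrt\nu-\log\nu-2)\ \ge\ \gamma\beta .
\end{aligned}$$

Next we pass from $(\hat z,\hat z_0)$ to $(z,z_0)$. By regularity and (20), the values of $\phi_1$ change by $\mathcal O(\delta)$. The term $D\phi_1(z_0)[z_0]=-2\omega$ does not change. Also

$$|D\phi_1(z_0)[z]-D\phi_1(\hat z_0)[\hat z]|=\mathcal O\big(\delta\|z\|_{\hat z_0}+\|z-\hat z\|_{\hat z_0}\big),$$

and $\|z-\hat z\|_{\hat z_0}\le\|\hat z\|_{\hat z_0}\|z-\hat z\|_{\hat z}$. By (20) and (21),

$$B_{\phi_1}(z,z_0)\ge\gamma\beta-\mathcal O(\delta(1+\beta)). \tag{22}$$

As $\beta\to0$, we have $\nu\to1$ and $\|X-X_0\|_{X_0}\to0$. By (17), $\|DG(X)[H]\|_{G(X)}=\mathcal O(\|H\|_X)$. Hence there is $\beta_0>0$, independent of $\delta$, such that $\beta\le\beta_0$ implies $\|\hat z-\hat z_0\|_{\hat z_0}\le\eta$.

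If $\beta\le\beta_0$ and $\delta$ is small, then $z$ and $z_0$ lie in the ball of Lemma 4.2 around $\hat z_0$. There $\phi_1-\alpha F_I$ is convex, so $B_{\phi_1}\ge\alpha B_{F_I}$. If $\beta>\beta_0$ and $\delta$ is small, then (22) gives $B_{\phi_1}\ge\gamma\beta/2$, while (21) gives $B_{F_I}=\mathcal O(\beta)$. The assertion follows in both cases. ■

### 4.3 Extension and smoothing

We extend $\phi_1$ by means of tangent planes, smooth the extension, and glue it to $\phi_0$. Related constructions appear in [10, 12]. Here the estimates must be uniform in the local norm.

**Proposition 4.1** *If (15) holds, there are a self-concordant barrier $F$ and a constant $c>0$ such that $c\nu(z)\nabla F(z)=-(S,X)$ for all $z\in\Gamma_0$.*

*Proof. Extension.* On $\Gamma_0$, equation (19) gives $-\nabla\phi_1\succeq\lambda_{\min}(W)(X^{-1},S^{-1})$. By regularity and (20), we can fix $\delta>0$ and $0<\epsilon<\omega/n$ so small that Lemma 4.3 applies, $\phi_0$ is $\alpha$-convex on $\Gamma_\delta$, and $f=\phi_1-\epsilon F_I$ satisfies $-\nabla f\succeq0$ on $\Gamma_\delta$. Define

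$$\bar f(z)=\sup_{z_0\in\Gamma_\delta}\{f(z_0)+Df(z_0)[z-z_0]\},\qquad z\in\Omega .$$

This function is convex and nonincreasing in the semidefinite order. It equals $f$ on $\Gamma_\delta$ by Lemma 4.3. It is finite, since every $z\in\Omega$ dominates a point $t(I,W)\in\Gamma_0$. Since $\Gamma_\delta$ is a cone, $\bar f(tz)=\bar f(z)-2(\omega-\epsilon n)\log t$. With (6), these properties give

$$|\bar f(z')-\bar f(z)|\le-2\omega\log(1-s)\qquad\text{if }\|z'-z\|_z\le s<1. \tag{23}$$

In particular, every subgradient $\ell$ of $\bar f$ at $z$ satisfies $|\ell(d)|\le2\omega\|d\|_z$.

*Smoothing.* For $V=(V_1,V_2)\in S^n\times S^n$ with $\|V\|_F\le r\le1/2$ put

$$\theta_V(z)=\big(L_X(I+V_1)L_X^T,\ L_S(I+V_2)L_S^T\big).$$

Then $\|\theta_V(z)-z\|_z\le r$. Lemma 4.1 for the Cholesky factor gives $\|D^2\theta_V(z)[d]\|_z=\mathcal O(r\|d\|_z^2)$.

Let $\ell$ be a subgradient of $\bar f$ at $\theta_V(z)$. The smooth function

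$$z'\mapsto\bar f(\theta_V(z))+\ell(\theta_V(z')-\theta_V(z))$$

lies below $\bar f\circ\theta_V$, touches it at $z$, and has second derivative $\mathcal O(r\|d\|_z^2)$ there. For small $r$, the continuous function $\bar f\circ\theta_V+\frac\epsilon2F_I$ thus has, at every point, a touching smooth minorant with positive definite Hessian. It is therefore convex. Indeed, otherwise its restriction to some segment, minus an affine function, would have an interior maximum, which such a minorant excludes.

Choose a smooth probability density $p$ supported in $\|V\|_F\le r$, and put

$$\tilde\phi(z)=\int\bar f(\theta_V(z))\,p(V)\,dV+\epsilon F_I(z).$$

Then $\tilde\phi-\frac\epsilon2F_I$ is convex and $\tilde\phi(tz)=\tilde\phi(z)-2\omega\log t$. By (23), we can fix $r$ so small that $|\tilde\phi-\phi_1|\le\delta^2/8$ on $\Gamma_\delta$.

We claim that $\tilde\phi$ is regular. The substitution $z'=\theta_V(z)$ turns the integral into $\int\bar f(z')k(z,z')\,dz'$, where $k$ is smooth, has integral one in $z'$, and is supported in $\|z'-z\|_z\le r$. Thus $\tilde\phi$ is smooth. The first three derivatives of the integral at $(I,I)$ are bounded in terms of $k$ and the oscillation bound (23) alone. Congruences by lower triangular matrices with positive diagonal commute with $\theta_V$, preserve the local norms and (23), and carry $(I,I)$ to any point of $\Omega$. This proves the claim.

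*Gluing.* Let $\chi$ be a smooth convex function with $\chi(t)=\delta^2/2$ for $t\le\delta^2/4$ and $\chi(t)=t$ for $t\ge3\delta^2/4$. Define

$$\phi=\phi_0+\chi(\tilde\phi-\phi_0)\ \text{ on }\Gamma_\delta,\qquad \phi=\tilde\phi\ \text{ on }\Omega\setminus\Gamma_\delta .$$

On $\Gamma_\delta$ we have $|\tilde\phi-\phi_0-\rho|\le\delta^2/8$. Hence $\phi=\tilde\phi$ where $\rho\ge7\delta^2/8$, and $\phi=\phi_0+\delta^2/2$ where $\rho\le\delta^2/8$. It follows that $\phi$ is smooth and regular, has the gradient (19) on $\Gamma_0$, and satisfies $\phi(tz)=\phi(z)-2\omega\log t$.

Since $0\le\chi'\le1$ and $\chi''\ge0$, on $\Gamma_\delta$ we have

$$D^2\phi[d]\ge(1-\chi')D^2\phi_0[d]+\chi'D^2\tilde\phi[d].$$

So $\phi$ is $\alpha'$-convex everywhere, with $\alpha'=\min\{\alpha,\epsilon/2\}$. The convex function $\phi-\alpha'F_I$ has an affine minorant, and therefore $\phi$ tends to $+\infty$ at the boundary. Finally, regularity gives $|D^3\phi[d]|=\mathcal O((D^2\phi[d])^{3/2})$. Hence $F=\phi/c$ is a self-concordant barrier for small $c>0$. ■

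### 4.4 Characterization of the admissible weights

**Theorem 4.1** *Let $j\in\{2,3\}$ and $W\succ0$. The $(\Phi_j,W)$-paths are generated by a self-concordant barrier if and only if (15) holds. This condition holds for all $W\in\mathcal M_{1/\sqrt2}$ and, when $j=3$, for all diagonal $W\succ0$. For every $n\ge2$ there is a weight for which it fails for both $j=2$ and $j=3$.*

*Proof.* Suppose that $F$ is such a barrier. Differentiating (7) in the direction $H$ gives $c\,D^2F[d]=2Q(H)$ for $d=(H,DG(X)[H])$. By Proposition 2.1(a) and (16),

$$D^2F[d]\ge\|X^{-1/2}HX^{-1/2}\|^2\ge\frac2n\|\Lambda_H\|_F^2 .$$

By (17) and the density statement of Lemma 4.1, the left side of (15) is at least $c\|\Lambda\|_F^2/(2n)$ on $\mathcal T_j$.

Conversely, assume (15), and take $F$ and $c$ from Proposition 4.1. A solution of (1)–(3) lies in $\Gamma_0$ and has $\nu=\mu$. It is therefore a stationary point of $X\bullet S+c\mu F$, which is strictly convex on $\mathcal F_\mu$, and so it is the unique minimizer.

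Existence follows by continuation, as in [27]. By (16), the weights $W_t=(1-t)I+tW$, $0\le t\le1$, all satisfy (15). For $t=0$ the system is solved by the ordinary center, which exists by Theorem 3.1. At any solution, a direction $(H,K)\in\mathcal L^\perp\times\mathcal L$ in the kernel of $D\Phi_j$ satisfies $K=\mu DG(X)[H]$ and $H\bullet K=0$, so it vanishes by (18). By the inverse function theorem, the set of $t$ for which the system is solvable is open. It is also closed: $X\bullet S=\mu\operatorname{tr}W_t$ bounds the solutions by (5), and $\det X\det S=\det(\mu W_t)$ keeps their limits in $\Omega$. Hence it contains $t=1$.

If $\|W-tI\|<t/\sqrt2$, then (16) gives, as in [19],

$$\operatorname{tr}\big(W\Lambda(\Lambda+\Lambda^T)\big)\ge\Big(\frac t2-\frac{\|W-tI\|}{\sqrt2}\Big)\|\Lambda+\Lambda^T\|_F^2>0$$

for nonzero $\Lambda\in\mathcal T_j$. If $W$ is diagonal and $\Lambda\in\mathcal T_3$, the left side equals $\sum_iw_i\Lambda_{ii}^2+\sum_{i,k}w_i\Lambda_{ik}^2$, which is positive for $\Lambda\ne0$.

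Finally, let $e_1,e_2$ be the first two unit vectors. Take $\Lambda=(e_1+e_2)e_1^T\in\mathcal T_3$ and $W=I+4vv^T$ with $v=2e_1-3e_2$. The left side of (15) is then $(2e_1+e_2)^TW(e_1+e_2)=-1$. ■

## 5 Separable barriers

In linear programming the weighted barrier is a sum of a primal and a dual term. For barriers of this form, the doubt expressed in [28] is justified.

**Proposition 5.1** *Suppose that a function $F^P(X)+F^D(S)$ generates the $(\Phi_j,W)$-paths. Then $W$ is a multiple of $I$ if $j\in\{1,2\}$, and $W$ is diagonal if $j=3$.*

*Proof.* By (7), $G_j=-c\nabla F^P$. Hence $DG_j(X)$ is self-adjoint for every $X\succ0$.

Let $j=1$ and $S=G_1(X)$, and write $\mathcal J_X(H)=XH+HX$. Then $DG_1(X)=-\mathcal J_X^{-1}\mathcal J_S$, so the self-adjoint operators $\mathcal J_X$ and $\mathcal J_S$ commute. This says that the skew-symmetric matrix $XS-SX$ commutes with every $H\in S^n$, and so it is zero. Thus $W=XS$ commutes with $X$. As $X$ is arbitrary, $W$ is scalar.

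For $j\in\{2,3\}$, equation (17) shows that self-adjointness means

$$\operatorname{tr}\big(W(\Lambda_H\Lambda_K-\Lambda_K\Lambda_H)\big)=0\qquad\text{for all } H,K\in S^n.$$

If $j=3$, these commutators span the strictly lower triangular matrices, so $W$ is diagonal. If $j=2$, they are the matrices $R^{-1}(MR^{-1}N-NR^{-1}M)$ with $M,N\in S^n$. The expressions in parentheses span the skew-symmetric matrices. Hence $WR^{-1}$ is symmetric for every $R\succ0$, and $W$ is scalar. ■

## 6 Conclusion

For every positive definite weight, the AHO path is the central path of the barrier (4), whose scaled form has the same parameter as in linear programming. The square root and Cholesky paths are generated by self-concordant barriers exactly under condition (15). By Proposition 5.1, the ordinary central path and the diagonally weighted Cholesky paths of Chua [5] are the only cases in which the primal and dual variables can be separated.

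For $j=2,3$, Lemma 2.1 gives the lower bound $2\operatorname{tr}W/\lambda_{\min}(W)$ on the parameter. We have not determined whether it can be attained for all weights satisfying (15).
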